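\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
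\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Decomposition of Core Problems in Matrix Multiplication Time]{Exact Decomposition of Real and Complex Total Least Squares Core Problems in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A core problem with $m$ rows and $d$ right-hand sides may split into smaller independent components. Yu, Carpentieri and Jing obtained the finest splitting over $\C$ by an exact strategy whose search over cycles can take exponential time, and left open a real-arithmetic version. We give a deterministic algorithm that works over both $\R$ and $\C$. For a core problem in SVD form or in block bidiagonal form it needs $O(md^{\omega-1})$ operations, where $\omega\le3$ is any number larger than the exponent $\omega_0$ of matrix multiplication. Operations are exact and include finding the zeros of real-rooted polynomials. The algorithm returns the irreducible components, their multiplicities and a canonical form. The exponent is optimal in this model: for $d\ge4$ and $m\ge2d+2$, every deterministic algorithm that decides whether a core problem in SVD form is reducible needs $\Omega(md^{\omega_0-1})$ operations. The method also finds the finest simultaneous unitary or orthogonal block diagonalization of $p$ matrices of order $n$, and decides simultaneous unitary or orthogonal similarity, in $O(pn^\omega)$ operations. No claim is made about rounding errors.
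\end{abstract}

\maketitle

\section{Introduction}

We study linear approximation problems
\begin{equation}\label{eq:problem}
AX\approx B,\qquad A\in\F^{m\times n},\quad B\in\F^{m\times d},\quad \F\in\{\R,\C\}.
\end{equation}
When both matrices contain errors, \eqref{eq:problem} is commonly treated by total least squares (TLS) \cite{GVL}. Unitary changes of coordinates remove the redundant and the irrelevant part of the data and leave a \emph{core problem}. This reduction is due to Paige and Strako\v{s} \cite{PS} for $d=1$ and was extended to several right-hand sides and to complex data in \cite{HPS13,HPS15,HPZ}.

For $d>1$ a core problem can be a direct sum of smaller ones, and such sums explain why it may have no TLS solution \cite{HPSima}. Yu and Jing \cite{YJ} translated the search for the summands into a row separation problem. Yu, Carpentieri and Jing \cite{YCJ} then gave a strategy that finds all irreducible components over $\C$, for arbitrary multiplicities of the singular values. It splits row blocks along the eigenspaces of products taken around cycles of a graph. As they point out, the number of candidate cycles can be exponential, and real data require complex arithmetic. They name efficiency and a real version as open directions.

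The question belongs to the older subject of decomposing matrix $*$-algebras, where polynomial-time methods exist \cite{BFS}. The algorithms of Murota, Kanno, Kojima and Kojima \cite{MKKK} and of Maehara and Murota \cite{MM10,MM11} cover the real field and rely on generic elements, which are chosen at random. Closer to the present work is deterministic refinement: split blocks until each is zero or a multiple of a unitary matrix, and normalize along a spanning forest. This goes back to Littlewood \cite{Lit}. Sergeichuk \cite{Ser} developed it for systems of complex matrices and reduced the real classification problem to the complex one; see also the scattering algorithm in \cite{Kab}. The best explicit deterministic bound that we know is that of Harikrishna, Vittal Rao and Ramakrishnan \cite{HVR}, who use such a refinement to decide simultaneous unitary similarity of $p$-tuples of complex matrices of order $n$ in $O(pn^4)$ operations. For a core problem with $m$ rows, a bound of this kind gives $O(m^4)$.

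Our aim is to determine the cost of the finest decomposition over both fields. We count exact operations, including the extraction of zeros of real-rooted polynomials (Subsection~\ref{sec:model}). Let $\omega_0$ be the exponent of matrix multiplication and fix $\omega\in(\omega_0,3]$. There are three contributions.
\begin{enumerate}
\item[(i)] For a core problem in SVD form, which is the input of \cite{YCJ}, or in block bidiagonal form, a deterministic algorithm finds the finest decomposition over $\F$ and a canonical form in $O(md^{\omega-1})$ operations (Theorem~\ref{thm:core}). This is $O(md^2)$ with classical matrix multiplication. For $\F=\R$ only real numbers occur.
\item[(ii)] The same tasks for $p$ matrices of order $n$ under simultaneous unitary or orthogonal similarity cost $O(pn^\omega)$ operations (Corollary~\ref{cor:tuples}).
\item[(iii)] For $d\ge4$ and $m\ge2d+2$, deciding deterministically whether a core problem in SVD form is reducible requires $\Omega(md^{\omega_0-1})$ operations (Theorem~\ref{thm:lower}). In this range (i) is therefore optimal up to a factor $d^\varepsilon$, for every $\varepsilon>0$.
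\end{enumerate}
The existence and uniqueness of the finest decomposition, and its three real types, are classical; see \cite{Ser,MM11}. What is new is the refinement scheme and the matching bounds. As in \cite{YCJ}, all decisions are exact. We prove nothing about numerical stability or bit complexity.

\subsection{Main ideas and roadmap}
Plain refinement may split off a single dimension and then inspect all blocks again. Three devices avoid this.

\emph{Median splitting.} We work in phases. In a phase all blocks have dimension at most $2h$, and the goal is to bring them down to $h$. A Hermitian operator on such a block either has an eigenspace of dimension greater than $h$, or its median eigenvalue cuts the block into pieces of dimension at most $h$. Charging work to a halving of block sizes is familiar from Hopcroft's partition refinement \cite{Hop}.

\emph{Frames.} We carry one subspace $\cW$ of dimension greater than $h$ isometrically into several blocks. Each entry of the block matrix that meets these blocks is examined once and made scalar on $\cW$, by shrinking $\cW$ to a large eigenspace. Later shrinking does not undo this. If no large eigenspace exists, all blocks reached so far are halved at once. Otherwise we obtain a complete class of equivalent components, and what remains of each block is again small.

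\emph{Growing the scalars.} Over $\R$, a skew-symmetric operator that cannot be made scalar is adjoined to the scalars as an imaginary unit. This happens at most twice in a frame.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:frames} develops frames. Section~\ref{sec:strategy} gives the algorithm and applies it to core problems. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:con} concludes. Two auxiliary routines are deferred to the appendix.

\section{Preliminaries and Block System Framework}\label{sec:pre}

\subsection{Notation and Conventions}\label{sec:model}
Spaces and maps are over $\F$, and ``unitary'' means orthogonal when $\F=\R$. We write $\Pi_\cX$ for the orthogonal projector onto $\cX$, and $\cX\ominus\cY$ for the orthogonal complement of $\cY$ in $\cX$. All direct sums are orthogonal. The \emph{compression} of an operator $X$ to $\cY$ is $\Pi_\cY X|_\cY$.

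An algorithm is, for each format of the input, a finite computation tree over the real numbers. Complex numbers are pairs of reals. Introducing a constant, an arithmetic operation and a sign test each cost one operation. A \emph{root extraction} takes a monic real polynomial of degree $r$ with $r$ distinct real zeros, returns these zeros in increasing order, and costs $r^2$ operations. Square roots are a special case. Some such primitive is unavoidable, since the decomposition problem contains the singular value decomposition (SVD).

The exponent $\omega_0\ge2$ of matrix multiplication is the same over $\R$ and $\C$ \cite[Ch.~15]{BCS}. In particular $\omega>2$. Constants in upper bounds depend only on $\omega$. The following standard fact is proved in the appendix.

\begin{lemma}\label{le:la}
For matrices with at most $r$ rows and columns, each of the following costs $O(r^\omega)$ operations: a product; the eigenvalues and an orthonormal eigenbasis over $\F$ of a Hermitian matrix; orthonormal bases of a range and of its orthogonal complement.
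\end{lemma}

\subsection{Core Problems and Their Standard Forms}
From now on $[B\mid A]$ is itself a core problem. We use the characterization from \cite{HPS13,HPSima,HPZ}: the matrices $A$ and $B$ have full column rank, and $U^*B$ has full row rank whenever the columns of $U$ are an orthonormal basis of an eigenspace of $AA^*$. Thus $d,n\le m$.

\begin{definition}[Reduced Structure \cite{HPSima,YCJ}]
Two core problems are \emph{equivalent} over $\F$ if one has the form $P^*[BR\mid AQ]$ in terms of the other, with unitary $P,Q,R$ over $\F$. A \emph{reduced structure} is an equivalent problem
\[
\big[\diag(B^{(1)},\dots,B^{(g)})\ \big|\ \diag(A^{(1)},\dots,A^{(g)})\big],
\]
with \emph{components} $[B^{(t)}\mid A^{(t)}]$, where $A^{(t)}$ may have no columns. The problem is \emph{reducible} if $g\ge2$ is possible. A reduced structure is \emph{finest} if no component is reducible.
\end{definition}

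The two usual constructions of a core problem deliver it in one of the following forms. Only the displayed blocks are stored.

\begin{definition}[Standard Forms]\label{def:forms}
A core problem is in \emph{SVD form} \cite{HPS13} if
\[
[B\mid A]=\left[\begin{array}{c|ccc}
D_1&\sigma_1I&&\\ \vdots&&\ddots&\\ D_k&&&\sigma_kI\\ D_{k+1}&0&\cdots&0
\end{array}\right],\qquad \sigma_1>\dots>\sigma_k>0,
\]
where the last block row may be missing. It is in \emph{block bidiagonal form}, as produced by Golub--Kahan bidiagonalization with deflation \cite{HPS15}, if
\[
[B\mid A]=\left[\begin{array}{c|cccc}
F_1&L_1&&&\\ &F_2&L_2&&\\ &&\ddots&\ddots&\\ &&&F_k&L_k
\end{array}\right],
\]
where each $F_j$ has full row rank, each $L_j$ has full column rank, and the last block column may be missing.
\end{definition}

In both forms, the rank conditions imply that every block has at most $d$ rows and at most $d$ columns.

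\subsection{Block Systems}
It is convenient to treat core problems and matrix tuples together, as unitary or Euclidean representations of a quiver \cite{Ser}.

\begin{definition}[Block System]
A \emph{block system} consists of spaces $\cV_a=\F^{n_a}$, $a=1,\dots,q$, and matrices $M_e:\cV_{a(e)}\to\cV_{b(e)}$, $e=1,\dots,p$, where $a(e)=b(e)$ is allowed. Extend each $M_e$ by zero to $\cV=\bigoplus_a\cV_a$, and let $\cA$ be the $\F$-algebra generated by all $\Pi_{\cV_a}$, $M_e$ and $M_e^*$.

A subspace is \emph{invariant} if it is invariant under $\cA$, and \emph{irreducible} if it is a minimal nonzero invariant subspace. Two invariant subspaces are \emph{equivalent} if a unitary map between them commutes with $\cA$. Two systems of the same shape are \emph{equivalent} if $M_e'=V_{b(e)}M_eV_{a(e)}^*$ for all $e$, with unitary matrices $V_a$.
\end{definition}

Since $\cA$ is closed under adjoints, the orthogonal complement of an invariant subspace is invariant.

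\begin{definition}[Admissible Subspaces and Maps]
A subspace $\cX\subseteq\cV$ is \emph{admissible} if $\Pi_\cX\in\cA$. A map $X$ between admissible subspaces $\cX$ and $\cY$ is \emph{admissible} if $X\Pi_\cX\in\cA$.
\end{definition}

\begin{remark}\label{rem:adm}
Admissible maps are closed under linear combinations, products and adjoints, and under restriction and compression to admissible subspaces. Eigenspaces of an admissible Hermitian operator are admissible, because their projectors are polynomials in that operator. Applied to $XX^*$, this shows that the range of an admissible map $X$ is admissible. Orthogonal sums and differences of admissible subspaces are admissible. We use these facts without further comment.
\end{remark}

\section{Frame Theory}\label{sec:frames}

Throughout this section we fix a block system and a number $h\ge1/2$. We also fix an invariant subspace, the \emph{active space}, together with a decomposition of it into an orthogonal sum of \emph{cells}. Each cell is a nonzero admissible subspace of one $\cV_a$ and has dimension at most $2h$. A cell is \emph{large} if its dimension exceeds $h$.

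\subsection{Frames and the Median Step}

\begin{definition}[Frame]\label{def:frame}
A \emph{frame} consists of
\begin{enumerate}
\item distinct large cells $\cC_1,\dots,\cC_c$;
\item an admissible subspace $\cW\subseteq\cC_1$ with $\dim\cW>h$;
\item admissible isometries $T_i:\cW\to\cC_i$, where $T_1$ is the inclusion;
\item $s\le2$ admissible operators $J_1,\dots,J_s$ on $\cW$ with $J_l^*=-J_l$ and $J_l^2=-I$, and with $J_1J_2=-J_2J_1$ if $s=2$. For $\F=\C$ we require $s=0$.
\end{enumerate}
Let $\cE$ be the list $(I)$, $(I,J_1)$ or $(I,J_1,J_2,J_1J_2)$, for $s=0,1,2$ respectively. The $\F$-span $\D$ of $\cE$ is the \emph{algebra of scalars} of the frame.
\end{definition}

Thus $\D\cong\C$ if $\F=\C$, and $\D\cong\R,\C$ or $\mathbb H$ if $\F=\R$. The Hermitian elements of $\D$ are the real multiples of $I$. For distinct $u,u'\in\cE$ the real operator $u^*u'$ is skew. Hence $(uw)_{u\in\cE}$ is an orthonormal basis of $\D w$ for every unit vector $w\in\cW$.

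To \emph{shrink} a frame is to replace $\cW$ by an admissible $\D$-invariant subspace of dimension greater than $h$, and to restrict all $T_i$ and $J_l$ to it. We identify elements of $\D$ with their restrictions. An operator $Y$ on $\cW$ is \emph{homogeneous} if $Y^*=\pm Y$ and $J_lY=\pm YJ_l$ for each $l$, with independent signs.

\begin{lemma}[Median Step]\label{le:median}
Let $H$ be an admissible homogeneous Hermitian operator on $\cW$, with eigenvalues $\lambda_1\le\dots\le\lambda_r$, and put $\mu=\lambda_{\lceil r/2\rceil}$. Let $\cW_-$, $\cW_0$, $\cW_+$ be its spectral subspaces for the eigenvalues smaller than, equal to and larger than $\mu$.
\begin{enumerate}
\item If $\dim\cW_0>h$, the frame can be shrunk to $\cW_0$.
\item If $\dim\cW_0\le h$, then for every $i$
\begin{equation}\label{eq:break}
\cC_i=T_i\cW_-\oplus T_i\cW_0\oplus T_i\cW_+\oplus(\cC_i\ominus T_i\cW),
\end{equation}
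and the four summands are admissible and have dimension at most $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $h<r\le2h$. Each $J_l$ maps $\cW_0$ isometrically onto an eigenspace of $H$, for the eigenvalue $\mu$ or $-\mu$. In case (1) we have $\dim\cW_0>r/2$, so no other eigenspace has this dimension. Hence $J_l\cW_0=\cW_0$.

For (2), the choice of $\mu$ gives $\dim\cW_\pm\le r/2\le h$. Moreover $\dim(\cC_i\ominus T_i\cW)\le2h-r<h$.
\end{proof}

A \emph{median step on $H$} shrinks the frame to $\cW_0$ in case (1). In case (2) we say that the frame \emph{breaks}, and all work on it stops.

\subsection{Absorbing an Operator}
The next lemma treats arbitrary operators. It is the only place where the two fields need different constructions.

\begin{lemma}[Absorption]\label{le:absorb}
Let $X$ be an admissible operator on $\cW$. With at most $14$ median steps one can either break the frame, or shrink it and possibly adjoin further operators $J_l$, so that the compression of $X$ to the new $\cW$ lies in the new $\D$.
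\end{lemma}

\begin{proof}
The maps $X\mapsto X^*$ and $X\mapsto J_lXJ_l^*$ are commuting real-linear involutions. Projecting onto their joint eigenspaces writes $X$ as a sum of $2^{s+1}$ admissible homogeneous operators. The projector onto a $\D$-invariant subspace commutes with $\D$, so compression to such a subspace preserves homogeneity and membership in $\D$.

We treat the summands in a fixed order of their sign patterns. Let $Y$ be the compression of the next summand to the current $\cW$. We describe what happens if the frame does not break.

(a) If $Y^*=Y$, make a median step on $Y$. Afterwards $Y=\mu I$.

(b) Suppose that $Y^*=-Y$, and that $\F=\C$ or $Y$ commutes with an element of $\cE$ other than $I$. Let $u=\mathrm{i}I$ if $\F=\C$, and let $u$ be the first such element otherwise. Then $uY$ is admissible, Hermitian and homogeneous. Make a median step on it. The new $\cW$ is invariant under $u$, and $uY=\mu I$ on it. So $Y=-\mu u\in\D$ there.

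(c) In the remaining case $\F=\R$, and $Y$ is skew and anticommutes with every $J_l$. Then $s\le1$, since for $s=2$ the operator $Y$ would commute with $J_1J_2$. The Hermitian operator $Y^*Y=-Y^2$ commutes with $Y$ and with every $J_l$. Make a median step on it. The new $\cW$ is invariant under $Y$, and $Y^*Y=\mu I$ on it. If $\mu=0$, then $Y=0$ there. If $\mu>0$, then $J_{s+1}=Y/\sqrt\mu$ satisfies the requirements of Definition~\ref{def:frame}. We adjoin it and start again with the current compression of $X$.

Each restart increases $s$, so there are at most $2+4+8$ median steps. In the last pass every summand is compressed into $\D$, and hence so is $X$.
\end{proof}

\begin{definition}[Settled Link]
A \emph{link} of a frame is a triple $(M,\cC_i,\cC)$. Here $M$ is one of the $2p$ maps $M_e,M_e^*$, the cell $\cC_i$ belongs to the frame and lies in the source space of $M$, and $\cC$ is any cell in the target space of $M$. Put
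\[
G=\Pi_\cC MT_i:\cW\to\cC .
\]
The link is \emph{settled} if $G=0$, or if $\cC=\cC_j$ for some $j$ and $G=T_jx$ with $x\in\D$. A frame is \emph{closed} if all its links are settled.
\end{definition}

A settled link remains settled when the frame is shrunk, when an operator $J_l$ is adjoined, and when a cell is appended. This is why no link has to be examined twice.

\begin{lemma}[Settling]\label{le:settle}
With at most two absorptions one can either break the frame or settle a given link. At most one cell is appended to the frame.
\end{lemma}

\begin{proof}
We may assume that the frame does not break. After each absorption we restrict all maps to the new $\cW$ and keep their names. The compression of a product $G_1^*G_2$ of maps defined on $\cW$ is then the same product of the restricted maps.

Suppose first that $\cC$ is not in the frame. Absorb $G^*G$. It becomes a Hermitian element of $\D$, so $G^*G=\mu I$ with $\mu\ge0$. If $\mu=0$, the link is settled. Otherwise $G/\sqrt\mu$ is an admissible isometry into $\cC$, so $\cC$ is large. Append $\cC_{c+1}=\cC$ with $T_{c+1}=G/\sqrt\mu$. This settles the link.

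Now let $\cC=\cC_j$. Absorb $T_j^*G$, so that $T_j^*G=x\in\D$, and put $E=G-T_jx$. Since $T_j^*E=0$,
\[
\operatorname{rank}E\le\dim\cC_j-\dim\cW<h .
\]
Absorb $E^*E$. Afterwards $E^*E=\mu I$ on a space of dimension greater than $h$, while the rank of $E$ is still less than $h$. Hence $\mu=0$ and $G=T_jx$.
\end{proof}

\subsection{Closed Frames}
For a frame and a unit vector $w\in\cW$, put
\[
\cH=\bigoplus_{i=1}^cT_i\cW,\qquad \cL(w)=\bigoplus_{i=1}^cT_i\D w .
\]
Over $\C$, closed frames play the role of the normal form for complete division problems in \cite[Thm.~4.18]{YCJ}. They involve only a subspace of each cell, and over $\R$ they allow complex and quaternionic scalars.

\begin{theorem}\label{thm:closed}
For a closed frame the following statements hold.
\begin{enumerate}
\item The subspace $\cH$ is admissible and invariant, and $\cA|_\cH\cong\D^{c\times c}$.
\item The irreducible subspaces contained in $\cH$ are exactly the $\cL(w)$. In the orthonormal basis $(T_iuw)_{i\le c,\,u\in\cE}$ of $\cL(w)$, the generators of $\cA$ have matrices that do not depend on $w$.
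\item Every other irreducible subspace is orthogonal to $\cH$ and is not equivalent to any $\cL(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The active space is invariant and is the sum of the cells. Summing the settled links over $\cC$ therefore gives, for every generator $M$ of $\cA$,
\begin{equation}\label{eq:closed}
MT_i=\sum_{j=1}^cT_jx^M_{ji},\qquad x^M_{ji}\in\D .
\end{equation}
For the generators $\Pi_{\cV_a}$ this holds because each cell lies in one $\cV_a$. Thus $\cH$ and all $\cL(w)$ are invariant, and $\cA$ acts on $\cH$ by matrices over $\D$. Conversely, $T_jxT_i^*\in\cA$ for all $i,j$ and all $x\in\D$, and $\Pi_\cH=\sum_iT_iT_i^*$. This proves (1).

Let $\cL\subseteq\cH$ be nonzero and invariant. Choose $v\in\cL$ and $i$ such that $w=T_i^*v$ is a unit vector. Then $T_jxw=(T_jxT_i^*)v\in\cL$ for all $j$ and $x$, so $\cL\supseteq\cL(w)$. All the spaces $\cL(w)$ have dimension $2^sc$. They are therefore irreducible, and there are no other irreducible subspaces in $\cH$. By \eqref{eq:closed},
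\[
MT_iuw=\sum_jT_j(x^M_{ji}u)w ,
\]
so the matrix of $M$ depends only on the coordinates of the $x^M_{ji}$ with respect to $\cE$. This proves (2).

The projector $\Pi_\cH$ lies in $\cA$ and commutes with $\cA$. For irreducible $\cL$, the space $\Pi_\cH\cL$ is thus an invariant subspace of $\cL$, and equals $\cL$ or $\{0\}$. An equivalence commutes with $\Pi_\cH$, so it cannot join the two cases. This proves (3).
\end{proof}

To split $\cH$ into irreducible subspaces we need one more routine, also proved in the appendix.

\begin{lemma}\label{le:basis}
Given the matrices of $J_1,\dots,J_s$ in an orthonormal basis of $\cW$, one can compute unit vectors $w_1,\dots,w_\nu$ with $\cW=\D w_1\oplus\dots\oplus\D w_\nu$ in $O(h^\omega)$ operations.
\end{lemma}

For these vectors $\cH=\cL(w_1)\oplus\dots\oplus\cL(w_\nu)$. The multiplicity of the class is $\nu=2^{-s}\dim\cW$.

\section{Finest Decomposition via Unitary and Orthogonal Transformations}\label{sec:strategy}

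\subsection{The Strategy}
Algorithm~\ref{alg:main} lowers the dimension of all cells by a factor of two in each phase. The cells of each $\cV_a$ are kept in an ordered list, and a cell that is split is replaced in place by its pieces, in the order of \eqref{eq:break}. Cells and links are ordered lexicographically by their indices.

\begin{algorithm}[ht]
\caption{Finest decomposition by median splitting}\label{alg:main}
\begin{algorithmic}[1]
\Require A block system over $\F$ with $1\le n_a\le d$ for all $a$
\Ensure A decomposition of $\cV$ into irreducible subspaces
\State Take $\cV_1,\dots,\cV_q$ as cells
\For{$h=2^{\lceil\log_2d\rceil-1},\dots,2,1,\frac12$} \Comment{one phase}
  \While{there is a large cell}
    \State Start a frame on the first large cell $\cC_1$, with $\cW=\cC_1$ and $s=0$
    \State Put its links in a queue
    \While{the frame is unbroken and the queue is nonempty}
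      \State Remove the first link and apply Lemma~\ref{le:settle} to it
      \State If a cell was appended, add its links to the queue
    \EndWhile
    \If{the frame broke}
      \State Replace every $\cC_i$ by the nonzero summands in \eqref{eq:break}
    \Else
      \State \textbf{output} $\cL(w_1),\dots,\cL(w_\nu)$, with $w_l$ from Lemma~\ref{le:basis}
      \State Replace every $\cC_i$ by $\cC_i\ominus T_i\cW$, and delete it if this is zero
    \EndIf
  \EndWhile
  \State In each $\cV_a$, merge consecutive cells greedily up to dimension $h$ \label{line:merge}
\EndFor
\end{algorithmic}
\end{algorithm}

Each output space $\cL(w_l)$ comes with the basis of Theorem~\ref{thm:closed}(2). Let $U_a$ be the matrix of the basis vectors that lie in $\cV_a$, ordered by frame, then by $l$, then by $i$, and then by $u$.

\begin{theorem}\label{thm:system}
Consider a block system over $\F\in\{\R,\C\}$ with $p$ matrices and $q$ spaces of dimension at most $d$. Algorithm~\ref{alg:main} computes the matrices $U_a$ and $\widehat M_e=U_{b(e)}^*M_eU_{a(e)}$ in $O((p+q)d^\omega)$ operations. Moreover:
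\begin{enumerate}
\item The output spaces are irreducible and their orthogonal sum is $\cV$. In particular, the $U_a$ are unitary.
\item Two output spaces are equivalent if and only if they come from the same closed frame. Every irreducible subspace of $\cV$ equals $\cL(w)$ for one of the closed frames and some $w$.
\item Two systems of the same shape are equivalent if and only if they yield the same matrices $\widehat M_e$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness.} At the start of the first phase the assumptions of Section~\ref{sec:frames} hold, with active space $\cV$. Splitting and merging keep the cells admissible. A closed frame removes $\cH$ from the active space, which remains invariant by Theorem~\ref{thm:closed}(1).

Every frame ends after finitely many links, and then \emph{all} its cells are replaced by cells of dimension at most $h$. For a broken frame this is Lemma~\ref{le:median}(2). For a closed frame it follows from $\dim(\cC_i\ominus T_i\cW)<h$. A phase therefore ends with cells of dimension at most $h$, as the next phase requires. After the phase $h=1/2$ no cell is left. Statements (1) and (2) now follow from Theorem~\ref{thm:closed}.

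\emph{Canonicity.} Let $V=\bigoplus_aV_a$ be an equivalence between two systems. Every step is defined through the generators, the current cells and frame, eigenvalues, eigenspaces, dimensions and fixed orders. No step depends on the bases in which these objects are stored. By induction on the steps, $V$ carries the ordered cells and the data $\cW,T_i,J_l$ of the first run to those of the second. Corresponding closed frames thus have the same multiplicity and the same coordinates of the $x^M_{ji}$ in \eqref{eq:closed}.

The only free choice is that of the $w_l$. It affects neither later steps nor, by Theorem~\ref{thm:closed}(2), the output matrices. So the two runs give the same $\widehat M_e$. Conversely, if they do, the matrices $U_a'U_a^*$ form an equivalence. This proves (3).

\emph{Number of links.} Fix a phase, and note that $h<d$. After line~\ref{line:merge} of the preceding phase, any two consecutive cells have total dimension greater than $2h$. Each $\cV_a$ therefore starts the phase with at most $d/h+1\le2d/h$ cells. This is also true in the first phase.

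During the phase each large cell belongs to exactly one frame and is replaced by at most four cells, and no other cell is split. So each $\cV_a$ contains at most $8d/h$ cells at any time. The phase treats at most
\[
2p\cdot\frac{2d}{h}\cdot\frac{8d}{h}
\]
links.

\emph{Cost of a link.} We store orthonormal bases of the cells and of the output spaces as the columns of unitary matrices $U_a$, and we store the $M_e$ in these bases. For the current frame we store a matrix $W$ whose columns are an orthonormal basis of $\cW$, in the coordinates of $\cC_1$, and the matrices of the $J_l$ in this basis.

When $\cC_i$ joins the frame, we store the matrix $\widehat T_i$ of $T_i\Pi_\cW:\cC_1\to\cC_i$ and never change it. At any later time the matrix of $T_i$ is $\widehat T_iW$, and we form it only when it is needed. Shrinking therefore updates only $W$, the $J_l$ and the operators of the current link, however many cells the frame has. By Lemmas~\ref{le:absorb} and~\ref{le:settle}, a link requires a bounded number of sums, products and Hermitian eigendecompositions of order at most $2h$. By Lemma~\ref{le:la} it costs $O(h^\omega)$ operations.

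\emph{Cost of ending the frames.} When a frame ends, we compute in each of its cells a new orthonormal basis, adapted to the pieces and to the output spaces. By Lemmas~\ref{le:la} and~\ref{le:basis} this costs $O(h^\omega)$ per cell. For a cell in $\cV_a$ we then update $U_a$ and every stored $M_e$ with $a\in\{a(e),b(e)\}$. An update multiplies a strip of length at most $d$ by a matrix of order at most $2h$, at cost $O((d/h)h^\omega)$. Each of the $p+q$ stored matrices is updated $O(d/h)$ times in the phase. Merging needs no arithmetic.

A phase thus costs $O((p+q)d^2h^{\omega-2})$ operations. Since $\omega>2$, the sum over the phases is a geometric series and is $O((p+q)d^\omega)$.
\end{proof}

\begin{corollary}\label{cor:tuples}
For $p\ge1$ matrices in $\F^{n\times n}$, a finest simultaneous block diagonalization and a canonical form under simultaneous unitary similarity over $\F$ can be computed deterministically in $O(pn^\omega)$ operations. For $p$ matrices in $\F^{m\times n}$, a finest simultaneous SVD in the sense of \cite{MM11} and a canonical form under simultaneous unitary equivalence can be computed in $O(p\max\{m,n\}^\omega)$ operations.
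\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:system} with $q=1$ and $q=2$, respectively.
\end{proof}

\subsection{Application to Core Problems}\label{sec:core}
A core problem defines the block system
\[
\mathsf S_0:\qquad \F^d\xrightarrow{\ B\ }\F^m\xleftarrow{\ A\ }\F^n .
\]
Its invariant subspaces are the sums $\cX\oplus\cY\oplus\cZ\subseteq\F^d\oplus\F^m\oplus\F^n$ with
\[
B\cX\subseteq\cY,\qquad B^*\cY\subseteq\cX,\qquad A\cZ\subseteq\cY,\qquad A^*\cY\subseteq\cZ .
\]
If such a subspace is nonzero, then $\cY\ne\{0\}$, because $A$ and $B$ are injective. The space $\cY$ then contains an eigenvector $y$ of $AA^*$, and $B^*y\ne0$ by the core property. So $\cX\ne\{0\}$ as well. Reduced structures are therefore the same as decompositions into nonzero invariant subspaces with chosen bases. The finest ones correspond to irreducible subspaces.

Theorem~\ref{thm:system}, applied to $\mathsf S_0$, decomposes any core problem in $O(m^\omega)$ operations. For the standard forms the cost is linear in $m$.

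\begin{theorem}[Main Theorem]\label{thm:core}
Let $[B\mid A]$ be a core problem over $\F\in\{\R,\C\}$ with $m$ rows and $d$ right-hand sides, given in SVD form or in block bidiagonal form. A deterministic algorithm computes in $O(md^{\omega-1})$ operations
\begin{enumerate}
\item a finest reduced structure $P^*[BR\mid AQ]$ over $\F$, with the matrices $P,Q,R$; up to column permutations, $P$ and $Q$ are block diagonal with blocks of order at most $d$, and all matrices are returned in sparse form;
\item the partition of the components into equivalence classes, and the algebra of scalars of each class.
\end{enumerate}
Two core problems given in the same one of the two forms are equivalent over $\F$ if and only if the computed reduced structures are equal.
\end{theorem}

\begin{proof}
Let $\cY_j\subseteq\F^m$ and $\cZ_j\subseteq\F^n$ be the coordinate subspaces of the block rows and block columns of $A$ in Definition~\ref{def:forms}. In SVD form they are the eigenspaces of $AA^*$ and of $A^*A$, in decreasing order of the eigenvalues. In block bidiagonal form, the rank conditions on $F_j$ and $L_j$ give
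\[
\cY_1=B\F^d,\qquad \cZ_j=(I-\Pi_{\cZ_{j-1}})A^*\cY_j,\qquad \cY_{j+1}=(I-\Pi_{\cY_j})A\cZ_j,
\]
where $\cZ_0=\{0\}$. In both cases these subspaces are admissible for $\mathsf S_0$. The same descriptions show that an equivalence between two problems in the same form maps each of these subspaces to its counterpart.

Collect consecutive $\cY_j$ greedily into groups of dimension at most $d$, and do the same for the $\cZ_j$. Two consecutive groups have total dimension greater than $d$, so there are at most $2m/d+1$ groups of each kind.

Define a block system $\mathsf S$ whose spaces are $\F^d$ and the groups. Its matrices are the parts of $B$ in the row groups, and those parts of $A$, given by a row group and a column group, that contain one of the blocks $\sigma_jI$, $F_j$ or $L_j$. These blocks lie on a staircase along which both group indices are nondecreasing. The number of such parts of $A$ is therefore at most the total number of groups. Hence $\mathsf S$ has $p+q=O(m/d)$.

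The groups are admissible for $\mathsf S_0$, so every generator of $\mathsf S$ lies in the algebra of $\mathsf S_0$. Conversely, the generators of $\mathsf S_0$ are sums of generators of $\mathsf S$. The two algebras are equal. Theorem~\ref{thm:system} for $\mathsf S$ now gives (1) and (2), after the columns are sorted by component, at cost $O((m/d)d^\omega)$.

Equivalent problems in the same form have the same block sizes and the same groups, and their systems $\mathsf S$ are equivalent. The proof of Theorem~\ref{thm:system}(3) shows that their outputs agree. The converse is immediate.
\end{proof}

The next lemma connects the output with the language of \cite{YJ,YCJ}, and is also needed for the lower bound.

\begin{lemma}\label{le:gram}
For a core problem in SVD form, the map $\cX\oplus\cY\oplus\cZ\mapsto\cX$ is an inclusion-preserving bijection from the invariant subspaces of $\mathsf S_0$ onto the subspaces of $\F^d$ that are invariant under all $D_j^*D_j$. Its inverse also preserves inclusion.
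\end{lemma}

\begin{proof}
The operators $D_j^*D_j=B^*\Pi_{\cY_j}B$ belong to $\cA$, so $\cX$ is invariant under them. Conversely, let $\cX$ be invariant under them, and put $\cY=\bigoplus_j\Pi_{\cY_j}B\cX$ and $\cZ=A^*\cY$. Then $\cX\oplus\cY\oplus\cZ$ is invariant, and it is contained in every invariant subspace whose first part is $\cX$. Its orthogonal complement in such a subspace is invariant and has zero first part, so it is zero.
\end{proof}

\begin{remark}[All Indivisible Subspaces]
By \cite[Lemma~3.1]{YCJ}, the row separation subspaces of $\{D_1,\dots,D_{k+1}\}$ are the nonzero subspaces invariant under all $D_j^T\bar D_j$. By Lemma~\ref{le:gram} and Theorem~\ref{thm:system}(2), the indivisible subspaces are therefore exactly the complex conjugates of the spaces $\cL(w)\cap\F^d$. The output thus contains that of \cite[Algorithm~5.1]{YCJ}.
\end{remark}

\begin{remark}[Change of Field]
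For real data the algebra $\D$ shows what happens over $\C$, because $\D\otimes_\R\C$ is $\C$, $\C\oplus\C$ or $\C^{2\times2}$. A component with $\D\cong\R$ stays irreducible. One with $\D\cong\C$ splits into two inequivalent conjugate components, and one with $\D\cong\mathbb H$ splits into two equivalent components.
\end{remark}

\section{Optimality of the Exponent}\label{sec:lower}

The lower bound holds already for the question whether there is more than one component.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $\F\in\{\R,\C\}$, $d\ge4$ and $m\ge2d+2$. Every deterministic algorithm in the model of Subsection~\ref{sec:model} that decides reducibility over $\F$ for all real core problems in SVD form with $m$ rows and $d$ right-hand sides uses at least $\kappa\,md^{\omega_0-1}$ operations on some input.
\end{theorem}

We encode the verification of about $m/d$ independent matrix products as a reducibility question. The \emph{rank} of a bilinear map is the least number of terms $\xi(x)\xi'(y)v$, with linear forms $\xi,\xi'$ and vectors $v$, whose sum is the map. Its \emph{border rank} is the least $\rho$ such that it is a limit of complex bilinear maps of rank at most $\rho$. We use Sch\"onhage's asymptotic sum inequality \cite{Sch}, \cite[Chs.~15 and~20]{BCS} in the following form: for $r\ge2$ and $\ell\ge1$, the map
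\begin{equation}\label{eq:products}
\big((X_j)_{j\le\ell},(Y_j)_{j\le\ell}\big)\mapsto(X_jY_j)_{j\le\ell},\qquad X_j,Y_j\text{ of order }r,
\end{equation}
has border rank at least $\ell r^{\omega_0}$.

\subsection{The Cost of Verification}
Second-order expansion of a computation is due to Strassen \cite{Str}. Its use for problems of linear algebra, and the link between real decision problems and approximate computation, are due to B\"urgisser, Karpinski and Lickteig \cite{BKL,Lic}. The next lemma is of this kind. We prove it in full because our model includes root extraction.

We need three facts on semialgebraic sets \cite{vdD}. A semialgebraic set of positive measure has interior points. A semialgebraic function is $C^2$ outside a closed null set. In a semialgebraic family of subsets of $\R$, the number of connected components is bounded.

\begin{lemma}\label{le:verify}
Let $\beta$ be a real bilinear map, and let $\Omega$ be an open box that contains a point $(x,y,\beta(x,y))$. If an algorithm decides with at most $L$ operations whether $z=\beta(x,y)$, for all $(x,y,z)\in\Omega$, then $\beta$ has border rank at most $CL$, with an absolute constant $C$.
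\end{lemma}

\begin{proof}
Write $u=(x,y)$, and regard $\beta$ as a quadratic map of $u$.

\emph{Step 1: a defining function.} The tree has finitely many paths, and each is followed by a semialgebraic set of inputs. Hence there are a path and a nonempty open set $U_0$ such that $(u,\beta(u))$ lies in $\Omega$ and follows this path for all $u\in U_0$. Fix $u_0\in U_0$.

Simple real zeros persist and depend analytically on the coefficients. So all numbers computed on the path are analytic semialgebraic functions near $(u_0,\beta(u_0))$. The tested numbers that are nonzero at this point keep their signs nearby. Let $f$ be the sum of the squares of the other tested numbers.

Choose a small closed ball $V$ about $\beta(u_0)$, and then a small closed cube $U\subseteq U_0$ about $u_0$ such that $\beta(U)$ lies in the interior of $V$. On $U\times V$ we have $f\ge0$, and $f$ vanishes exactly at the inputs that follow the path. These inputs are accepted, and they include all points $(u,\beta(u))$. Therefore
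\begin{equation}\label{eq:zero}
f(u,z)=0\iff z=\beta(u)\qquad\text{on }U\times V .
\end{equation}

\emph{Step 2: second derivatives have small rank.} The function $f$ is computed without branching in $O(L)$ operations. So is $\Phi=\nabla_zf$, by reverse differentiation \cite{BS}. This also works through a root extraction: for a simple zero $\lambda$ of $\phi(t)=t^r+\sum_{j<r}a_jt^j$ we have $\partial\lambda/\partial a_j=-\lambda^j/\phi'(\lambda)$, and all these derivatives are formed and applied in $O(r^2)$ operations.

Fix a point of $U\times V$. The second differential of each number in this computation is a linear combination of those of its operands and of at most one symmetric product of two linear forms. For sums and products this is clear. For a quotient $t=a/b$ it follows from $\dd^2a=b\,\dd^2t+t\,\dd^2b+2\,\dd b\,\dd t$. For a zero it follows from
\[
\phi'(\lambda)\,\dd^2\lambda+\sum_j\lambda^j\,\dd^2a_j
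+\dd\lambda\Big(\phi''(\lambda)\,\dd\lambda+2\sum_jj\lambda^{j-1}\,\dd a_j\Big)=0 .
\]
The inputs have zero second differential. So the bilinear map $\dd^2\Phi$ has rank at most $CL$ at every point of $U\times V$.

\emph{Step 3: perturbation.} For a vector $\eta$, let $\beta_\eta(u)$ be the lexicographically smallest minimizer of $f(u,z)-\eta^Tz$ over $z\in V$. It is a semialgebraic function of $(\eta,u)$. Comparison with $z=\beta(u)$ gives $f(u,\beta_\eta(u))\le\|\eta\|\operatorname{diam}V$. By \eqref{eq:zero} and compactness, $\beta_\eta\to\beta$ uniformly on $U$ as $\eta\to0$. For small $\eta$ the minimizer is thus interior, and
\begin{equation}\label{eq:implicit}
\Phi(u,\beta_\eta(u))=\eta .
\end{equation}

By the theorems of Sard and Fubini there is a sequence of small $\eta_t\to0$ such that, for almost every $u$, each $\eta_t$ is a regular value of $\Phi(u,\cdot)$. Put $\beta_t=\beta_{\eta_t}$. Almost every $u$ has, in addition, for each $t$ a neighbourhood on which $\beta_t$ is $C^2$. At such a point, differentiating \eqref{eq:implicit} twice gives
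\[
\dd^2\beta_t[v,v']=-(\partial_z\Phi)^{-1}\,\dd^2\Phi\big[(v,\dd\beta_t[v]),(v',\dd\beta_t[v'])\big].
\]
By Step 2, for almost every $u$ all the maps $\dd^2\beta_t(u)$ have rank at most $CL$.

\emph{Step 4: passing to the limit.} Let $\psi_\eta(u)$ be a real semialgebraic function of $(\eta,u)$ such that $\psi_{\eta_t}\to0$ in measure on $U$. We claim that each partial derivative $\partial_i\psi_{\eta_t}$ also tends to zero in measure. Here $\partial_i\psi_\eta$ is taken to be zero where it does not exist, so it is again semialgebraic in $(\eta,u)$.

For $\varepsilon,\delta>0$, the set where $|\psi_\eta|\le\delta$ and $|\partial_i\psi_\eta|\ge\varepsilon$ meets each line parallel to the $i$th axis in at most $K$ intervals or points. The number $K$ does not depend on the line or on $\eta,\varepsilon,\delta$. By the mean value theorem each interval has length at most $2\delta/\varepsilon$. With $S$ the measure of a facet of $U$, we get
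\[
\operatorname{meas}\{|\partial_i\psi_{\eta_t}|\ge\varepsilon\}\le\operatorname{meas}\{|\psi_{\eta_t}|>\delta\}+2KS\delta/\varepsilon .
\]
Letting $t\to\infty$ and then $\delta\to0$ proves the claim.

Apply the claim twice to the coordinates of $\beta_\eta-\beta$. It follows that $\dd^2\beta_t\to\dd^2\beta$ in measure, and hence almost everywhere along a subsequence. By Step 3, the constant bilinear map $\dd^2\beta$ is a limit of maps of rank at most $CL$. The same is true of $\beta(x,y)=\dd^2\beta[(x,0),(0,y)]$.
\end{proof}

\subsection{A Hard Family of Core Problems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $r=\lfloor d/2\rfloor\ge2$ and $\ell=\lfloor(m-d-2)/(2r)\rfloor\ge1$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Take the $d+2$ single-row blocks
\[
e_1^T,\ \dots,\ e_d^T,\qquad (e_1+\dots+e_r)^T,\qquad (e_{r+1}+\dots+e_d)^T,
\]
and the $\ell$ blocks
\[
D_j=\begin{bmatrix}I&-Z_j\\ X_j^T&Y_j\end{bmatrix},\qquad X_j,Y_j,Z_j\in\R^{r\times r},
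\]
each with a zero column appended if $d$ is odd. Add further blocks $e_1^T$ until there are $m$ rows. Assign distinct positive singular values to all blocks but the last, which becomes the zero block row of $A$.

On a small open box $\Omega$ about the point $X_j=Z_j=0$, $Y_j=I$, all blocks have full row rank. So we have a core problem in SVD form for every point of $\Omega$. The centre of $\Omega$ satisfies $Z_j=X_jY_j$ for all $j$.

By Lemma~\ref{le:gram}, the problem is reducible over $\F$ if and only if a proper nonzero subspace of $\F^d$ is invariant under the Gram matrices of all blocks. Invariance under all $e_ie_i^T$ forces a coordinate subspace. The next two rows leave only the span of $e_1,\dots,e_r$ and its orthogonal complement. These are invariant under $D_j^TD_j$ if and only if its off-diagonal block vanishes, and apart from a zero column this block is $X_jY_j-Z_j$. Over either field, the problem is thus reducible if and only if $Z_j=X_jY_j$ for all $j$.

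Each input entry is a constant or a variable, up to sign. An algorithm for reducibility with at most $L$ operations therefore verifies \eqref{eq:products} on $\Omega$, after the linear change of variables $Z_j\mapsto-Z_j$, with $O(L)$ operations. Lemma~\ref{le:verify} and Sch\"onhage's inequality give $\ell r^{\omega_0}=O(L)$. Finally $r\ge d/3$, and $m\ge2d+2$ gives
\[
\ell\ge\frac{m-d-2}{2d}\ge\frac{m}{6d}.
\]
Hence $L\ge\kappa\,md^{\omega_0-1}$ with an absolute constant $\kappa>0$.
\end{proof}

\section{Conclusions}\label{sec:con}
In exact arithmetic with root extraction, a core problem in either standard form can be decomposed completely, over $\R$ or $\C$, in $O(md^{\omega-1})$ operations. For the SVD form with $d\ge4$ and $m\ge2d+2$, no deterministic algorithm can have a smaller exponent than the limit $\omega_0$ of these bounds, even if it only decides reducibility. The search over cycles is replaced by about $\log_2d$ phases, each of which examines every block a bounded number of times.

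Some questions remain. The bound of Theorem~\ref{thm:core} does not include the initial reduction to a standard form; without such a form we obtain $O(m^\omega)$. The lower bound says nothing about randomized algorithms. Finally, the error-controlled version proposed in \cite{YCJ} is still open. The median step has to recognize a multiple eigenvalue, so such a version would need assumptions on spectral gaps or a different notion of output.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:la}]
Fix $\omega'\in(\omega_0,\omega)$. Products and inverses cost $O(r^{\omega'})$ operations \cite[Ch.~16]{BCS}. Let $H$ be Hermitian of order $r$. The algorithm of Keller-Gehrig \cite{KG} computes, with $O(r^{\omega'}\log r)$ field operations and zero tests, a nonsingular matrix $K$ over $\F$ such that $K^{-1}HK$ is block upper triangular with companion matrices on the diagonal. In particular, $K^{-1}HK$ is upper Hessenberg.

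Block recursion gives the Cholesky factorization $K^*K=S^*S$, with $S$ upper triangular, in $O(r^{\omega'})$ operations including $r$ square roots. The matrix $Z=KS^{-1}$ is unitary, and
\[
Z^*HZ=S(K^{-1}HK)S^{-1}
\]
is both Hermitian and upper Hessenberg, hence tridiagonal. With classical multiplication, Householder reduction gives such a $Z$ in $O(r^3)$ operations.

Split $Z^*HZ$ at its zero off-diagonal entries. A resulting block of order $r'$ has simple real eigenvalues. The three-term recurrence gives its characteristic polynomial in $O(r'^2)$ operations, and one root extraction gives the eigenvalues. The same recurrence gives each eigenvector in $O(r')$ operations. It remains to normalize, sort and multiply by $Z$. The range of a matrix $X$ and its orthogonal complement are obtained from the eigenvectors of $XX^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:basis}]
For $s=0$ take any orthonormal basis. Let $s\ge1$, so that $\F=\R$, and let $\nu=2^{-s}\dim\cW$ be the dimension of $\cW$ over $\D$. If $\nu=1$, take any unit vector.

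Otherwise let $\cW'$ be the $\D$-span of the first $\lfloor\nu/2\rfloor$ vectors of the given real basis. Its dimension $\nu'$ over $\D$ satisfies
\[
\frac{\nu}{12}\le\frac{\lfloor\nu/2\rfloor}{4}\le\nu'\le\frac\nu2 .
\]
The space $\cW\ominus\cW'$ is also $\D$-invariant. By Lemma~\ref{le:la}, orthonormal bases of both spaces and the matrices of the $J_l$ in these bases cost $O(\nu^\omega)$ operations. We treat both spaces recursively and transform the resulting vectors back, again at cost $O(\nu^\omega)$. Since
\[
\nu'^{\,\omega}+(\nu-\nu')^\omega\le\tfrac{11}{12}\,\nu^\omega ,
\]
the total cost is $O(\nu^\omega)=O(h^\omega)$.
\end{proof}

\end{document}
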